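# The Sample Complexity of Weakly Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic subgradient method finds an $\varepsilon$-stationary point of a weakly convex population risk from $O(\varepsilon^{-4})$ samples. We prove that this is optimal up to logarithmic factors, even when every individual loss is Lipschitz and weakly convex and the learner has unlimited computation and data reuse. More generally, we determine the dimension-free sample complexity for $G$-Lipschitz losses with curvature between $-\rho$ and $L$. For initial suboptimality $\Delta$ and small $\varepsilon$, it is $\Delta G\varepsilon^{-3}\min\{\sqrt{\rho L},\,\rho G/\varepsilon,\,LG/\varepsilon\}$ up to logarithmic factors. The rate is symmetric in the two curvatures, and variance reduction stops saving samples once their ratio reaches $G^2/\varepsilon^2$.

## 1 Introduction

Many losses in machine learning have sharp kinks but only mild negative curvature. Robust phase retrieval, and other compositions of a Lipschitz convex function with a smooth map, are standard examples (Duchi & Ruan, 2018). For these *weakly convex* losses, the stochastic subgradient, prox-linear and proximal point methods all approach stationarity using $O(\varepsilon^{-4})$ samples (Davis & Drusvyatskiy, 2019). There are two reasons to hope for better. If each loss is smooth, variance reduction needs only $O(\varepsilon^{-3})$ samples (Fang et al., 2018). If each loss is convex, about $\varepsilon^{-2}$ samples suffice, and the smoothness constant enters only logarithmically (Foster et al., 2019). One might therefore expect convex kinks to cost computation but almost no data.

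We show that they do cost data once negative curvature is present. For example, take 1-Lipschitz losses with curvature in $[-1,L]$ and unit initial suboptimality. Up to logarithms, the sample complexity is $\sqrt L\,\varepsilon^{-3}$ for $1\le L\le\varepsilon^{-2}$ and $\varepsilon^{-4}$ for larger $L$. At $L=1/\varepsilon$, the standard subgradient and variance reduction guarantees are both $\varepsilon^{-4}$, the known sample lower bound is $\varepsilon^{-2}$, and the correct order is $\varepsilon^{-7/2}$.

**Our contributions.** We characterize sample complexity through an *effective curvature*, defined in Section 2. In Section 3 we prove a lower bound that applies to every function of the sample (Theorem 3.1) and an upper bound that matches it up to logarithms (Theorem 3.2). We deduce that the stochastic subgradient method is statistically optimal for nonsmooth weakly convex losses (Theorem 3.3). Section 4 describes the consequences for variance reduction.

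**Related work.** Ghadimi & Lan (2013) proved the $\varepsilon^{-4}$ rate of stochastic gradient descent for smooth risks. The recursive estimator of Nguyen et al. (2017) and Fang et al. (2018) improves on it for smooth losses. Separate lower and upper curvature bounds appear in Allen-Zhu (2018) and, for finite sums, in Zhou & Gu (2019) and Condat & Richtárik (2025). The last of these analyzes a recursive estimator on weakly convex components. Our upper bound carries that approach to the population setting, and our main contribution is the lower bound.

The closest lower bounds are those of Arjevani et al. (2023), who count calls to a local oracle. Recent results on nonsmooth objectives (Kornowski, 2026) and on sample reuse (Chen et al., 2026) also count oracle calls. Such bounds do not constrain a learner who can inspect each sampled loss everywhere. Foster et al. (2019) studied this stronger model for convex problems and proved an $\Omega(\varepsilon^{-2})$ bound. Arora et al. (2023) noted that no better sample lower bound was known for nonconvex problems, and we know of none for weakly convex losses.

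Our proof uses fingerprinting (Bun et al., 2014) with a Beta prior (Steinke & Ullman, 2017). Repeatedly identifying and disabling sample points is the strategy of Hardt & Ullman (2014) and Steinke & Ullman (2015) in adaptive data analysis. Their adversary interacts with the learner and holds secret information, an asymmetry examined by Elder (2016) and Nissim et al. (2023). Our loss is fixed and public. Related ideas in convex learning include iterates that overfit by adapting to the sample (Amir et al., 2021), gradients viewed as adaptive queries (Livni, 2024), and the tracing of $\varepsilon^{-2}$ points from one accurate output (Attias et al., 2024).

**Notation.** Norms are Euclidean for vectors and spectral for matrices, and $[n]=\{1,\dots,n\}$. Vector inequalities and the positive and negative parts in $x=x^+-x^-$ are coordinatewise. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $O$ and $\Omega$ hide absolute constants, and $O(a)$ may denote a vector of norm $O(a)$.

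## 2 Preliminaries

Let $f(w;z)$ be a loss, with $w$ in a Euclidean space of any finite dimension. A *learner* knows $f$, receives $n$ i.i.d. points from an unknown distribution $P$, and returns a possibly randomized estimate $\hat w$. The population risk is $F(w)=\mathbb E_{z\sim P}f(w;z)$.

**Definition 2.1** (Curvature bounds). A function $\phi$ is *$\rho$-weakly convex* if $\phi+\frac\rho2\|\cdot\|^2$ is convex. It has *curvature in* $[-\rho,L]$ if, in addition, $\phi-\frac L2\|\cdot\|^2$ is concave.

We take $0<\rho,L<\infty$ and write $\rho_-=\min\{\rho,L\}$, $\rho_+=\max\{\rho,L\}$ and $R=\rho_+/\rho_-$. A function with curvature in $[-\rho,L]$ is $\rho_+$-smooth.

**Definition 2.2** (Sample complexity). Call $f$ *admissible* if every $f(\cdot;z)$ is $G$-Lipschitz with curvature in $[-\rho,L]$. The sample complexity $n^\star$ is the least $n$ for which every admissible loss has a learner with
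$$\mathbb P\big(\|\nabla F(\hat w)\|\le\varepsilon\big)\ge\tfrac12\qquad\text{whenever }F(0)-\inf F\le\Delta .$$

Our rates depend on $\rho$ and $L$ through the *effective curvature*
$$\Lambda=\min\{\sqrt{\rho L},\ \rho_-G/\varepsilon\}.$$
The geometric mean arises from the following standard inequality.

**Lemma 2.3** (Gradient differences). *If $\phi$ has curvature in $[-\rho,L]$ and $\mathsf d=\nabla\phi(w')-\nabla\phi(w)$, then*
$$\|\mathsf d\|^2\le(L-\rho)\langle \mathsf d,w'-w\rangle+\rho L\|w'-w\|^2 .$$

This is cocoercivity of the gradient of the convex, $(L+\rho)$-smooth function $\phi+\frac\rho2\|\cdot\|^2$, with the squares expanded.

For nonsmooth $\rho$-weakly convex risks, we follow Davis & Drusvyatskiy (2019) and measure stationarity by the gradient of the Moreau envelope
$$F_{1/2\rho}(w)=\min_{w'}\{F(w')+\rho\|w'-w\|^2\}.$$

## 3 Main Results

Our first result places no restriction on how the learner uses its data.

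**Theorem 3.1** (Sample lower bound). *There is an absolute constant $C$ such that, if $G/\varepsilon\ge C$ and*
$$\log^C(G/\varepsilon)\le\frac{\Delta\Lambda}{G\varepsilon}\le\frac{G^2}{\varepsilon^2},\tag{1}$$
*then*
$$n^\star\ge\frac{\Delta G\Lambda}{\varepsilon^3\log^C(G/\varepsilon)} .$$
*The bound holds even if $F$ is known to be $\rho_-$-smooth.*

For fixed $G,\Delta,\rho,L$, condition (1) holds for all sufficiently small $\varepsilon$. Its right inequality holds for every $\varepsilon$ when $\rho_-\Delta\le G^2$.

Appendix A constructs the hard instance, and Appendix B proves the theorem. The data describe a tree of mean estimation problems. Moving down the tree requires a direction correlated with the current mean, together with an accurate value of that correlation. Such an answer exposes sample points that were used to find it, and those points are blank at all deeper nodes. Each stage thus consumes about $G^2/\varepsilon^2$ points on average, however the learner searches the tree. The loss forces every approximate stationary point to encode a correct path through about $\Delta\Lambda/(G\varepsilon)$ stages. Completing a square in the noisy part of the loss lets us trade negative curvature for positive curvature while holding their product fixed.

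The lower bound is attained up to logarithmic factors.

**Theorem 3.2** (Sample upper bound). *For every $\varepsilon\le G$,*
$$n^\star=O\Big(\Big(\frac{G^2}{\varepsilon^2}+\frac{\Delta G\Lambda}{\varepsilon^3}\Big)\log^3(2R)\Big).$$

The proof is in Appendix F. Removing the upper curvature bound gives the nonsmooth case.

**Theorem 3.3** (Sample complexity of weakly convex learning). *There is an absolute constant $C$ with the following property. Suppose that $G/\varepsilon\ge C$ and $\varepsilon^2\log^C(G/\varepsilon)\le\rho\Delta\le G^2$. In Definition 2.2, allow all $G$-Lipschitz, $\rho$-weakly convex losses and require $\|\nabla F_{1/2\rho}(\hat w)\|\le\varepsilon$. Then the sample complexity lies between*
$$\frac{\rho\Delta G^2}{\varepsilon^4\log^C(G/\varepsilon)}\qquad\text{and}\qquad\frac{C\rho\Delta G^2}{\varepsilon^4}.$$

The upper bound here is due to Davis & Drusvyatskiy (2019). The lower bound is proved in Appendix G.

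## 4 Importance of Curvature for Variance Reduction

Variance reduction replaces fresh gradient estimates with estimates of the difference between two nearby gradients. To see when this should help, suppose that $\rho\le L$ and that $F$ is $\rho$-smooth. Over a step of length $r$, the population gradient changes by at most $\rho r$. Lemma 2.3 bounds the second moment of a sampled difference by $2\rho Lr^2$. Relative to the scale $\rho r$, a sampled difference therefore has variance of order at most $R=L/\rho$. A fresh gradient has variance at most $G^2/\varepsilon^2$ relative to the scale $\varepsilon$.

Our theorems show that this comparison decides the sample complexity for all learners. Under (1), up to logarithms,
$$n^\star\asymp\frac{\rho_-\Delta G^2}{\varepsilon^4}\cdot\min\Big\{1,\ \sqrt{\frac{R}{G^2/\varepsilon^2}}\Big\}.$$
The first factor is the rate without variance reduction. The second is the largest saving that any method can guarantee. Once $R\ge G^2/\varepsilon^2$, multiple passes, exact proximal steps and global empirical risk minimization can gain only logarithmic factors in the worst case. The same conclusion holds when $\rho\gg L$, the regime of losses with smoothed concave kinks.

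## 5 Conclusions and Future Work

We have determined, up to logarithms, how the two curvature bounds of a loss govern the number of samples needed to reach stationarity. In particular, the $\varepsilon^{-4}$ rate of weakly convex learning is a statistical limit.

Our analysis has three limitations. First, the hard instance has dimension exponential in a polynomial of $G/\varepsilon$, so it settles the dimension-free rate and leaves moderate dimensions open. Second, the logarithmic factors are large, and we have not tried to reduce them. Third, Theorem 3.3 assumes $\rho\Delta\le G^2$. For larger $\Delta$ it still gives a lower bound of order $G^4/\varepsilon^4$ up to logarithms, but not the linear growth in $\Delta$.

## A Additional Notation and the Hard Instance

Fix integers $1\le N\le K$, with $K$ larger than an absolute constant. Set
$$\ell=\log K,\qquad\sigma=\frac{\sqrt K}{\ell},\qquad d=K^{20},\qquad\delta=K^{-4},\qquad q_*=\frac1{100\ell^2},$$
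$$J=\lceil2\log_2K\rceil,\qquad T=NJ,\qquad\Gamma=(4T+4)\delta\le K^{-2},$$
$$S=\lceil2\log_2d\rceil,\qquad k=2^S,\qquad\mu=\ell^{-4},\qquad\kappa=\ell^5,\qquad\eta=\kappa^{-2}.$$
Also fix $\theta\in[1,\sigma]$ and $\chi\in\{1/\theta,-1/\theta\}$. In Appendices A–E, asymptotic statements refer to $K\to\infty$ and are uniform in all other quantities.

### A.1 The tree

Let $\mathcal C=[d]\times\{+,-\}$, and let $e\in\mathbb R^{\mathcal C}$ be the unit vector with all entries $(2d)^{-1/2}$. For a word $\omega\in\mathcal C^k$, let $n_c(\omega)$ count the occurrences of $c\in\mathcal C$, and define the unit vector $u_\omega=(\sqrt{n_c(\omega)/k})_c$. Let $U$ be the set of these vectors. The levels of the tree are
$$V_0=\{\text{root}\},\qquad V_{t+1}=V_t\times U\times\{0,1\}\times[d^2]\quad(0\le t<T).$$
Since $|U|\le(k+1)^{2d}$, the tree has $\exp(O(Td\ell))$ nodes.

A node $v\in V_t$ is a sequence of labels $(u_1,b_1,\iota_1),\dots,(u_t,b_t,\iota_t)$. Write $v^m$ for its ancestor at depth $mJ$. For each $m\ge0$ with $mJ<t$, define an interval $I_m(v)$ as follows. Start with $[q_*,1]$, and repeatedly keep the lower or upper closed half according to the bits $b_{mJ+1},\dots,b_{\min\{t,(m+1)J\}}$.

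Given an array $a$ that assigns a vector in $\mathbb R^{\mathcal C}$ to each node, define the *discrepancy*
$$D_v(a)=\max_{m:\,mJ<t}\operatorname{dist}\big(\langle u_{mJ+1},a_{v^m}\rangle,\ I_m(v)\big),\qquad D_{\rm root}(a)=0 .$$
It is nondecreasing along paths and depends on $a$ only at strict ancestors of $v$. Keeping the half interval nearest to the relevant inner product shows that
$$\langle u,a_v\rangle\in[q_*,1]\ \Longrightarrow\ \text{for some }b,\ \ D_{(v,u,b,\iota)}(a)=D_v(a)\ \text{ for all }\iota .\tag{2}$$

### A.2 The distributions

The unknown parameter $p$ assigns a vector $p_v\in[-1,1]^d$ to every node. From now on,
$$a_v(j,\pm)=\pm\sigma p_{v,j}/\sqrt{2d}.$$
Call $v$ *typical* if $\sigma\max_j|p_{v,j}|\le1$ and $\|a_v\|^2\ge1/(2\ell^2)$. We always have $a_v\perp e$. For typical $v$ we also have $-e\le a_v\le e$, and hence $\|a_v\|\le1$.

A data point $z\sim P_p$ is generated in three steps.

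1. Draw independent signs $\xi_{v,j}\in\{-1,1\}$ with means $p_{v,j}$, and set $\zeta_v(j,\pm)=\pm\sigma\xi_{v,j}/\sqrt{2d}$. Then $\mathbb E\zeta_v=a_v$, $\|\zeta_v\|=\sigma$ and $\zeta_v\perp e$.
2. Give each node a *flag*, equal to the indicator that it is typical, flipped independently with probability $\delta$.
3. Reveal all flags. Reveal $\zeta_v$ if $D_v(\zeta)\le\Gamma$, in which case $v$ is *visible*. Otherwise erase $\zeta_v$.

If the parent of $v$ is visible, then so are all its strict ancestors, and $z$ determines $D_v(\zeta)$. Otherwise $D_v(\zeta)>\Gamma$. Hence, for $v\in V_t$, the indicators
$$\alpha_v=\mathbf 1\{\text{flag}_v=1,\ D_v(\zeta)\le4t\delta\},\qquad\beta_v=\mathbf 1\{\text{flag}_v=1,\ D_v(\zeta)\le(4t+2)\delta\}$$
are functions of $z$. Moreover, $\beta_v$ is independent of $\zeta_v$, and $\beta_v=1$ implies that $v$ is visible.

For any unit vector $u$, we can write $\langle u,\zeta_v\rangle=\sum_jc_j\xi_{v,j}$ and $\langle u,a_v\rangle=\sum_jc_jp_{v,j}$ with $\sum_jc_j^2\le\sigma^2/d$. By Hoeffding's lemma,
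$$\langle u,\zeta_v-a_v\rangle\text{ is sub-Gaussian with variance proxy }\sigma^2/d.\tag{3}$$
In particular, $\mathbb P(|D_v(\zeta)-D_v(a)|>\delta)\le N\sigma^2/(d\delta^2)\le\delta$ for each $v$.

Call $v\in V_t$ *$j$-valid* if it is typical and $D_v(a)\le(4t+j)\delta$. The preceding bound gives
$$\begin{aligned}&\mathbb E\alpha_v\ge1-2\delta\ \text{ if $v$ is $(-1)$-valid},&&\mathbb E\alpha_v\le\delta\ \text{ if $v$ is not $1$-valid},\\&\mathbb E\beta_v\ge1-2\delta\ \text{ if $v$ is $1$-valid},&&\mathbb E\beta_v\le\delta\ \text{ if $v$ is not $3$-valid}.\end{aligned}\tag{4}$$

Call $p$ *regular* if the root is typical and, for every $(v,u,b)$, at least half of the nodes $(v,u,b,\iota)$ are typical. Under our *prior*, the $p_{v,j}$ are independent with density proportional to $(1-r^2)^{K/2-1}$ for $r\in[-1,1]$.

### A.3 The loss

The variable is $w=(x_1,\dots,x_T,y)$. The block $x_t\in\mathbb R^{V_t}$ holds weights on nodes, and we fix $x_0=1$. The block $y$ has components
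$$y_{v,s}\in(\mathbb R^{\mathcal C})^{\otimes2^s},\qquad v\in V_0\cup\dots\cup V_{T-1},\quad0\le s\le S.$$
Informally, $y_{v,0}$ finds a direction correlated with $a_v$. Repeated tensor squaring turns that direction into a word, which names a child of $v$.

In each block $x_t$ or $y$, let $\mathcal B$ be the nonnegative part of the unit ball. Its projection is $\Pi x=x^+/\max\{1,\|x^+\|\}$. Put $Y=\Pi y$ and
$$\bar x=\big((\tfrac12-\|x_{t+1}\|)^+\,\Pi x_t\big)_{0\le t<T},\qquad\hat x=\bar x/\max\{\|\bar x\|,\tfrac1{20}\}.$$
Define a map $\Phi(w)=(\Phi^x,\Phi^y)$ into the same space as $w$ by
$$\Phi^y_{v,0}=\hat x(v)\,e,\qquad\Phi^y_{v,s+1}=\frac{Y_{v,s}\otimes Y_{v,s}}{\|Y_{v,s}\|},\qquad\Phi^x(v,u,b,\iota)=\Big(\frac1{2d^2}\sum_{\omega:\,u_\omega=u}Y_{v,S}(\omega)^2\Big)^{1/2},$$
with $0/0=0$. Then $\Phi\ge0$ and $\|\Phi\|^2=\|\hat x\|^2+\|Y\|^2\le2$.

The map $\Phi$ is $O(1)$-Lipschitz. Indeed, each $x_t$ enters at most two blocks of $\bar x$, the map $Y\mapsto Y\otimes Y/\|Y\|$ is $3$-Lipschitz, and taking norms over disjoint sets of coordinates is $1$-Lipschitz.

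The next lemma provides a smooth term that pushes $w$ up to $\eta\Phi(w)$. It uses the regularization of Lasry & Lions (1986).

**Lemma A.1** (Smooth seeding term). *There is an $O(1/\kappa)$-Lipschitz, $O(\kappa^3)$-smooth function $\Psi$ with values in $[0,1]$ such that*
$$\nabla\Psi(w)=-\kappa\,(\eta\Phi(w)-w)^++O(\kappa^{-3})\qquad\text{whenever }\|w^-\|\le\eta .$$

**Proof.** The map $r(w)=(\eta\Phi(w)-w)^+$ is $2$-Lipschitz. Hence $\Psi_0=\frac\kappa2\min\{\|r\|,4\eta\}^2$ is $(8/\kappa)$-Lipschitz with values in $[0,1]$. Both properties pass to
$$\Psi_1(w)=\min_{w'}\Big\{\Psi_0(w')+\frac{\kappa^3}4\|w-w'\|^2\Big\},\qquad\Psi(w)=\max_{w'}\Big\{\Psi_1(w')-\frac{\kappa^3}2\|w-w'\|^2\Big\}.$$
The function $-\Psi_1$ is $(\kappa^3/2)$-weakly convex, and $-\Psi$ is its Moreau envelope with parameter $\kappa^{-3}$. Thus $\Psi$ is $O(\kappa^3)$-smooth, and $-\nabla\Psi(w)$ is a subgradient of $-\Psi_1$ at the maximizer $w'$.

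By Danskin's theorem, $\nabla\Psi(w)$ is a convex combination of vectors $\gamma=\frac{\kappa^3}2(w'-w'')$, where $w''$ attains the minimum defining $\Psi_1(w')$. The Lipschitz bounds give $\|w''-w\|=O(\kappa^{-4})$. Since $\|r(w)\|<3\eta$, the truncation in $\Psi_0$ is inactive near $w''$. As $\tau\to0$, minimality of $w''$ and the Lipschitz bound on $\Phi$ give
$$\langle\gamma,\tau\rangle-o(\|\tau\|)\le\Psi_0(w''+\tau)-\Psi_0(w'')\le-\kappa\langle r(w''),\tau\rangle+O(\kappa\eta^2)\|\tau\|+o(\|\tau\|).$$
Therefore $\gamma=-\kappa r(w'')+O(\kappa^{-3})=-\kappa r(w)+O(\kappa^{-3})$. ∎

We need three more fixed functions.

- Let $h(r)=r^2/2$ for $0\le r\le5$ and $h(r)=5r-25/2$ for $r>5$.
- Let $\pi(x)=\psi(\|x\|)x$, where $\psi$ is smooth, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$.
- Let $g$ be smooth and nondecreasing, with $g=0$ on $[0,\frac12]$ and $g=4$ on $[1,\infty)$. Put $C_0=4+8\sup g'$.

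For a matrix $A$ on $\mathbb R^{\mathcal C}$, let $A^{[s]}$ be the average of the $2^s$ operators that apply $A$ to one tensor factor. The map $A\mapsto A^{[s]}$ is linear, preserves the semidefinite order, and does not increase norms.

Define block diagonal matrices $B_z\succeq0$ and $Q_{z,x}$, acting on $y$, by their $(v,s)$ blocks for $v\in V_t$:
$$(B_z^2)_{v,s}=\beta_v\big((e-\chi\zeta_v)(e-\chi\zeta_v)^\top\big)^{[s]},$$
$$(Q_{z,x})_{v,s}=(3+\chi^{-1})\beta_v(ee^\top)^{[s]}+\big(s\mu-3-g(\|x_{t+1}\|)\big)I .$$
The loss is
$$\begin{aligned}f(w;z)={}&\frac{C_0}2\sum_{t=1}^T\sum_{v\in V_t}(1-2\alpha_v)\,\pi(x_t)(v)^2\\&+\chi^{-1}h(\|B_zy\|)-\tfrac12\langle\pi(y),Q_{z,x}\pi(y)\rangle\\&+\kappa^4\sum_{t=1}^Th(\operatorname{dist}(x_t,\mathcal B))+\theta\kappa^4h(\operatorname{dist}(y,\mathcal B))+\Psi(w).\end{aligned}\tag{5}$$
It does not depend on $p$. We call the distance terms the *penalties* and write $F_p$ for the risk under $P_p$.

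## B Proof of Theorem 3.1: Sample lower bound

We deduce the theorem from three propositions, proved in Appendices C, D and E.

**Proposition B.1** (Regularity of the loss). *Each $f(\cdot;z)$ is $\kappa^5\sqrt K$-Lipschitz. Its curvature lies in $[-\kappa^5\theta,\ \kappa^5\sigma^2/\theta]$ if $\chi>0$ and in $[-\kappa^5\sigma^2/\theta,\ \kappa^5\theta]$ if $\chi<0$. For every $p$, the risk $F_p$ is $\kappa^5\theta$-smooth and $F_p(0)-\inf F_p\le\kappa N$.*

**Proposition B.2** (Accurate leaves require many samples). *Under the prior, $p$ is regular with probability $1-o(1)$. Any estimator $\hat v\in V_T$ based on $n\le NK/\ell^5$ samples from $P_p$ satisfies $\mathbb P(D_{\hat v}(a)\le\Gamma)=o(1)$.*

**Proposition B.3** (Stationary points reveal accurate leaves). *If $p$ is regular and $\|\nabla F_p(w)\|\le\kappa^{-3}$, then $x_T\ne0$, and at least half of $\|x_T\|^2$ lies on leaves with $D_v(a)\le\Gamma$.*

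Consider a learner for (5) that uses $n\le NK/\ell^5$ samples. From its output, draw a leaf $\hat v$ with probability proportional to $x_T(v)^2$, choosing arbitrarily if $x_T=0$. Under the prior, Propositions B.2 and B.3 give
$$\mathbb P(\|\nabla F_p(\hat w)\|\le\kappa^{-3})\le\mathbb P(p\text{ is not regular})+2\,\mathbb P(D_{\hat v}(a)\le\Gamma)=o(1).$$
So for some fixed $p$, the learner succeeds with probability below $1/2$.

It remains to rescale. Write $\ell_0=\log(G/\varepsilon)$ and $M=\Delta\Lambda/(G\varepsilon)$, and choose
$$K=\Big\lfloor\frac{G^2}{\varepsilon^2\ell_0^{81}}\Big\rfloor,\qquad N=\Big\lfloor\frac M{\ell_0^{81}}\Big\rfloor,\qquad\theta=\max\Big\{1,\frac\sigma{\sqrt R}\Big\},\qquad\tau=\frac{\varepsilon\kappa^8\theta}{\rho_-}.$$
Take $\chi>0$ if $\rho\le L$ and $\chi<0$ otherwise. For large $C$, condition (1) gives $1\le N\le K$, and $\ell\le2\ell_0$ gives $\kappa^{16}\le\ell_0^{81}$.

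Define $\tilde f(w;z)=\varepsilon\kappa^3\tau f(w/\tau;z)$. Proposition B.1 shows the following.

- Its Lipschitz constant is at most $\varepsilon\kappa^8\sqrt K\le G$.
- Its two curvature bounds are $\rho_-$ and $\rho_-\sigma^2/\theta^2\le\rho_+$, on the required sides. Its risk is $\rho_-$-smooth.
- Since $\sigma\le G/\varepsilon$, we have $\rho_-/\theta=\min\{\rho_-,\sqrt{\rho L}/\sigma\}\ge\varepsilon\Lambda/G$. The initial suboptimality is therefore at most $\varepsilon^2\kappa^{12}N\theta/\rho_-\le\kappa^{12}N\Delta/M\le\Delta$.

The rescaled risk has gradient norm at most $\varepsilon$ at $w$ exactly when $\|\nabla F_p(w/\tau)\|\le\kappa^{-3}$. Hence
$$n^\star\ge\frac{NK}{\ell^5}\ge\frac{MG^2}{\varepsilon^2\ell_0^{168}}=\frac{\Delta G\Lambda}{\varepsilon^3\ell_0^{168}}.\qquad∎$$

## C Proof of Proposition B.1: Regularity of the loss

We first compute the expectation of the second line of (5), which we denote by $W(x,y)$. Set $(a_v^\circ,\beta_v^\circ)=(a_v,\mathbb E\beta_v)$ for typical $v$ and $(0,0)$ otherwise. Define
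$$A_v=3ee^\top+ea_v^{\circ\top}+a_v^\circ e^\top-\chi a_v^\circ a_v^{\circ\top},$$
and let $H$ be block diagonal with
$$H_{v,s}=\beta_v^\circ A_v^{[s]}+\big(s\mu-3-g(\|x_{t+1}\|)\big)I\qquad(v\in V_t).$$
Because $-e\le a_v^\circ\le e$, $a_v^\circ\perp e$ and $|\chi|\le1$, the matrix $A_v$ has nonnegative entries and norm at most $5$. Thus $H$ has nonnegative off-diagonal entries and $\|H\|=O(1)$.

**Lemma C.1** (Population gradient). *We have $\|\mathbb EB_z^2\|\le5$. Moreover, $\nabla_yW=O(\theta)$ everywhere, and $\nabla_yW=-Hy+O(K^{-2})$ for $\|y\|\le2$.*

**Proof.** Write $e-\chi\zeta_v=(e-\chi a_v^\circ)-\chi(\zeta_v-a_v^\circ)$, where $\|e-\chi a_v^\circ\|^2\le2$. It follows that $B_z^2\preceq4I+E_z$, where $E_z$ has blocks
$$2\beta_v\big((\zeta_v-a_v^\circ)(\zeta_v-a_v^\circ)^\top\big)^{[s]}.$$
Use (3) for typical nodes and $\mathbb E\beta_v\le\delta$ for the others. This gives $\|\mathbb EE_z\|\le2\sigma^2\max\{1/d,\delta\}\le2K^{-3}$, which proves the first claim. The second follows from $h'\le5$, Cauchy–Schwarz and $\|Q_{z,x}\|=O(\theta)$.

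Now let $\|y\|\le2$. Markov's inequality gives
$$\mathbb P(\|B_zy\|>5)\le\mathbb P(\langle y,E_zy\rangle>9)\le K^{-3}.$$
Off this event, the gradient of $\chi^{-1}h(\|B_zy\|)$ is $\chi^{-1}B_z^2y$. On it, the difference has norm at most $2\theta\|B_z\|^2=O(K)$. Therefore
$$\nabla_yW=-\mathbb E[Q_{z,x}-\chi^{-1}B_z^2]\,y+O(K^{-2}).$$
Expanding the square, the $(v,s)$ block of $Q_{z,x}-\chi^{-1}B_z^2$ is
$$\beta_v\big(3ee^\top+e\zeta_v^\top+\zeta_ve^\top-\chi\zeta_v\zeta_v^\top\big)^{[s]}+\big(s\mu-3-g(\|x_{t+1}\|)\big)I .$$
For typical $v$, independence of $\beta_v$ and $\zeta_v$, together with (3), shows that its mean is within $\sigma^2/d$ of $H_{v,s}$. For other $v$, the error is $O(\delta\sigma^2)$. ∎

We now bound the terms of (5). The functions $h(\|\cdot\|)$ and $h(\operatorname{dist}(\cdot,\mathcal B))$ are convex, $5$-Lipschitz and $1$-smooth. The maps $\pi$ and $g(\|\cdot\|)$ are bounded, along with their first two derivatives, uniformly in the dimension.

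Since $\|B_z\|^2\le1+\sigma^2/\theta^2$ and $\theta\le\sigma$, the term $\chi^{-1}h(\|B_zy\|)$ is $O(\sigma)$-Lipschitz and $(2\sigma^2/\theta)$-smooth. It is convex for $\chi>0$ and concave for $\chi<0$. Its expectation is $5\theta$-smooth by Lemma C.1.

The first line of (5) and the penalties are separable across blocks. The blocks $x_t$ enter the $Q_{z,x}$ term through $\frac12\sum_tg(\|x_{t+1}\|)\|\pi(y)_t\|^2$, where $\pi(y)_t$ collects the components with $v\in V_t$. This sum is $O(1)$-Lipschitz and $O(1)$-smooth, because its summands involve disjoint coordinates of $(x,\pi(y))$ and $\|\pi(y)\|=O(1)$.

Thus all terms other than $\chi^{-1}h(\|B_zy\|)$ together are $O(\kappa^4(\sqrt T+\theta))$-Lipschitz and $O(\kappa^4\theta)$-smooth. As $T=O(K\ell)$, the Lipschitz, curvature and smoothness claims follow.

Finally, $F_p(0)\le1$, the first line of (5) is at least $-O(T)$, and $W(x,0)=0$. For $\|y\|\le2$, Lemma C.1 gives $W=O(1)$. For $\|y\|>2$, it gives $|W|=O(\theta\|y\|)$, while the penalty on $y$ is at least $\theta\kappa^4\|y\|/4$. Hence $F_p(0)-\inf F_p=O(T)\le\kappa N$. ∎

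## D Proof of Proposition B.2: Accurate leaves require many samples

**Regularity.** The prior is symmetric, and
$$\mathbb Ep_{v,j}^{2r}=\prod_{i=0}^{r-1}\frac{2i+1}{K+1+2i}\le\frac{(2r-1)!!}{(K+1)^r}.$$
So $p_{v,j}$ is sub-Gaussian with variance proxy $1/K$, and
$$\mathbb P\big(\sigma\max_j|p_{v,j}|>1\big)\le2d\exp(-\ell^2/2)=o(1).$$
Also, $\ell^2\|a_v\|^2$ has mean $K/(K+1)$ and variance at most $3/d$. Nodes are therefore independently atypical with probability $o(1)$.

For a fixed $(v,u,b)$, more than half of its $d^2$ nodes are atypical with probability at most $2^{d^2}100^{-d^2/2}=5^{-d^2}$. There are $\exp(o(d^2))$ such triples, so $p$ is regular with probability $1-o(1)$.

**The posterior.** Let $\zeta^i$ be the array of sample $i$ before erasure, and note that $n\le K^2$. For the estimated leaf $\hat v$, with direction labels $\hat u_t$, set
$$\mathcal A_m=\{i:\hat v^m\text{ is visible in sample }i\}\qquad(0\le m\le N),$$
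$$X_{im}=\langle\hat u_{mJ+1},\zeta^i_{\hat v^m}\rangle,\qquad q_m=\langle\hat u_{mJ+1},a_{\hat v^m}\rangle,\qquad\bar q_m=\frac{\sum_{i\in\mathcal A_m}X_{im}}{K+|\mathcal A_m|}\qquad(0\le m<N).$$
The sets $\mathcal A_m$ are decreasing in $m$.

Each erasure is determined by visible entries at earlier nodes, through a rule that does not involve $p$. Summing out the erased entries therefore shows that the likelihood is the product of the likelihoods of the visible signs and of the flags. In particular, the posterior factorizes over nodes.

Suppose that $v$ is visible in the set $\mathcal A$ of samples. Without the flags, the coordinates of $p_v$ would have independent rescaled Beta posteriors, with means $\sum_{i\in\mathcal A}\xi^i_{v,j}/(K+|\mathcal A|)$. The flag likelihood at $v$ lies in $[\delta^n,1]$, so including it multiplies any posterior probability by at most $\delta^{-n}$.

Condition on the data and the estimator's randomness, which fixes $\hat v$. Hoeffding's inequality then shows that
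$$|q_m-\bar q_m|\le\delta\quad\text{for all }m<N,\tag{6}$$
except with probability at most $2N\delta^{-n}\exp(-\delta^2d/(2\sigma^2))=o(1)$.

**A uniform deviation bound.** Fix $p$, a leaf $v$, a set $\mathcal I\subseteq[n]$ and a map $m:\mathcal I\to\{0,\dots,N-1\}$. By (3) and independence of the samples, the sum below is sub-Gaussian with variance proxy $n\sigma^2/d$. There are at most $|V_T|(N+1)^n=\exp(O(Td\ell))$ choices of $(v,\mathcal I,m)$. With probability $1-o(1)$, all of them satisfy
$$\sum_{i\in\mathcal I}\big\langle u_{m(i)J+1},\ \zeta^i_{v^{m(i)}}-a_{v^{m(i)}}\big\rangle\le O\big(\sigma\sqrt{nT\ell}\big)=O\big(\sqrt{nNK}\big).\tag{7}$$

**Counting erased samples.** Suppose that (6) and (7) hold and that $D_{\hat v}(a)\le\Gamma$. Then $q_m\ge q_*-\Gamma$, so
$$\sum_{i\in\mathcal A_m}(X_{im}-q_m)=Kq_m+(K+|\mathcal A_m|)(\bar q_m-q_m)\ge Kq_*-1 .$$
If $i\in\mathcal A_{m+1}$, both $X_{im}$ and $q_m$ lie within $\Gamma$ of $I_m(\hat v)$, an interval of length at most $2^{-J}$. Hence $|X_{im}-q_m|\le3K^{-2}$, and these samples contribute at most $3$ in total. It follows that
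$$\sum_{i\in\mathcal A_m\setminus\mathcal A_{m+1}}(X_{im}-q_m)\ge Kq_*/2 .$$
The sets $\mathcal A_m\setminus\mathcal A_{m+1}$ are disjoint. Summing over $m$ and applying (7) gives $NKq_*/2\le O(\sqrt{nNK})$. Thus $n=\Omega(NK/\ell^4)$, which contradicts $n\le NK/\ell^5$. ∎

## E Proof of Proposition B.3: Stationary points reveal accurate leaves

We use a classical inequality from Perron–Frobenius theory, also known as the discrete Picone inequality, and one consequence of it.

**Lemma E.1** (Picone inequality). *Let $H$ be symmetric with nonnegative off-diagonal entries. Let $Y\ge0$, and let $\varphi$ vanish wherever $Y$ does. Then*
$$\langle\varphi,H\varphi\rangle\le\sum_{i:\,Y_i>0}\varphi_i^2\,(HY)_i/Y_i .$$

**Proof.** Apply $2\varphi_i\varphi_j\le\varphi_i^2Y_j/Y_i+\varphi_j^2Y_i/Y_j$ to each off-diagonal pair in the support of $Y$. ∎

**Lemma E.2** (From tensors to words). *If $A$ is symmetric with nonnegative entries, then every $\varphi\in(\mathbb R^{\mathcal C})^{\otimes k}$ satisfies*
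$$\langle\varphi,A^{[S]}\varphi\rangle\le\sum_\omega\varphi(\omega)^2\Big(u_\omega^\top Au_\omega+\|A\|\sqrt{2d/k}\Big).$$

**Proof.** Apply Lemma E.1 with the positive vector $Z(\omega)=\prod_c\sqrt{n_c(\omega)!}$. Changing one letter from $c$ to $c'\ne c$ multiplies $Z$ by $\sqrt{(n_{c'}+1)/n_c}$. Hence
$$\frac{(A^{[S]}Z)(\omega)}{Z(\omega)}\le\frac1k\sum_{c,c'}A_{cc'}\sqrt{n_c(n_{c'}+1)}\le u_\omega^\top A\big(u_\omega+\sqrt{2d/k}\;e\big).\qquad∎$$

Now let $p$ be regular and $\|\nabla F_p(w)\|\le\kappa^{-3}$.

**Step 1: Invalid nodes carry little weight.** Without the penalties, the gradient of $F_p$ has norm $O(1)$ in each block $x_t$ and $O(\theta)$ in $y$. The penalty gradient in a block has norm $\kappa^4\min\{\operatorname{dist}(\cdot,\mathcal B),5\}$, multiplied by $\theta$ for $y$. Every block is therefore within $O(\kappa^{-4})$ of $\mathcal B$, and $\pi$ acts as the identity.

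For $v\in V_t$ with $t\ge1$, we obtain
$$\frac{\partial(F_p-\Psi)}{\partial x_t(v)}=\big(C_0(1-2\mathbb E\alpha_v)+c_t\big)x_t(v)+\kappa^4(x_t-\Pi x_t)(v),\tag{8}$$
where the contribution of $g$ satisfies $0\le c_t\le4\sup g'\le C_0/2$.

If $x_t(v)<0$, then (8) is at most $\kappa^4x_t(v)/2$. If $x_t(v)\ge0$ and $v$ is not $1$-valid, then (8) is at least $x_t(v)$ by (4). Since $\|\nabla(F_p-\Psi)\|=O(1/\kappa)$, it follows that
$$\|w^-\|=O(\kappa^{-4}),\qquad\sum_{t=1}^T\ \sum_{v\in V_t\text{ not $1$-valid}}x_t(v)^2=O(\kappa^{-2}).\tag{9}$$
Every $1$-valid leaf has $D_v(a)\le\Gamma$, so it suffices to prove $\|x_T\|\ge1/4$. Assume for a contradiction that $\|x_T\|<1/4$.

**Step 2: A test inequality for $y$.** Recall that $Y=\Pi y$. The penalty gradient $\theta\kappa^4(y-Y)$ has the form $\lambda Y-\nu$. Here $\lambda\ge0$, $\nu\ge0$, $\langle\nu,Y\rangle=0$, and $\lambda=0$ unless $\|Y\|=1$. By (9), Lemma A.1 applies. Together with Lemma C.1 and $\|y-Y\|=O(\kappa^{-4})$, it gives
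$$(\lambda I-H)Y=\kappa r+\nu+O(\kappa^{-3}),\qquad r=(\eta\Phi^y-Y)^+.\tag{10}$$
Taking the inner product with $Y$ shows that $\lambda=O(1)$.

Next take the inner product of (10) with $r$. The off-diagonal entries of $H$ are nonnegative, and $Y\le\eta\Phi^y$ on the support of $r$. Thus
$$\kappa\|r\|^2\le O(1)\langle r,Y\rangle+O(\kappa^{-3})\|r\|\le O(\eta)\|r\|,$$
so $\|r\|=O(\kappa^{-3})$. We claim that
$$\langle\varphi,(H-\lambda I)\varphi\rangle\le O(1/\kappa)\qquad\text{whenever }0\le\varphi\le\Phi^y.\tag{11}$$
Let $\varphi'=\min\{\varphi,Y/\eta\}$. Then $\|\varphi-\varphi'\|\le\|r\|/\eta=O(1/\kappa)$, so it suffices to prove (11) for $\varphi'$. The vector with entries $\varphi_i'^2/Y_i$ on the support of $Y$ is nonnegative and has norm at most $\sqrt2/\eta$. Lemma E.1, equation (10) and $\kappa r+\nu\ge0$ now give
$$\langle\varphi',(H-\lambda I)\varphi'\rangle\le O(\kappa^{-3}/\eta)=O(1/\kappa).$$

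**Step 3: The multiplier $\lambda$ is positive.** Let $t<T$ be the last index with $\|x_t\|\ge1/4$. It exists because $x_0=1$. The corresponding block of $\bar x$ has norm at least $1/20$, so $\|\hat x\|=1$. The root is $1$-valid. By (9), all but $o(1)$ of $\|\hat x\|^2$ lies on $1$-valid nodes.

Set $\varphi_{v,0}=\frac12\hat x(v)(e+a_v/4)$ for $1$-valid $v$, and set all other components of $\varphi$ to zero. Then $0\le\varphi\le\Phi^y$ and $\|\varphi\|^2\le17/64$. For typical $v$,
$$(e+a_v/4)^\top(A_v-3I)(e+a_v/4)=\frac{5\|a_v\|^2-\chi\|a_v\|^4}{16}\ge\frac1{8\ell^2}.$$
On the support of $\varphi$, the $g$ term in $H$ vanishes and $\beta_v^\circ\ge1-2\delta$. Hence $\langle\varphi,H\varphi\rangle\ge(1-o(1))/(32\ell^2)$. By (11),
$$\lambda\ge\frac1{10\ell^2}=10q_*,\qquad\text{and so}\qquad\|Y\|=1 .$$

**Step 4: The weight of $Y$ lies on the last tensor level.** Write $Y=Y'+Y''$, where $Y'$ contains the levels $s<S$ and $Y''$ the level $S$. Since $H$ is block diagonal and $\nu$ vanishes on the support of $Y$, (10) gives
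$$\langle Y',(H-\lambda I)Y'\rangle=O(\kappa^{-2}),\qquad\langle Y'',(H-\lambda I)Y''\rangle=O(\kappa^{-2}).$$
Let $\varphi$ now be the restriction of $\Phi^y$ to the levels $s\ge1$. The identity $A^{[s+1]}=\frac12(A^{[s]}\otimes I+I\otimes A^{[s]})$ yields
$$\langle\varphi,(H-\lambda I)\varphi\rangle=\langle Y',(H-\lambda I)Y'\rangle+\mu\|Y'\|^2 .$$
By (11), $\|Y'\|^2=O(1/(\mu\kappa))=o(1)$. Therefore $\langle Y'',HY''\rangle\ge9q_*$.

**Step 5: The last level names valid children.** For $v\in V_t$ and a word $\omega$, put
$$\mathsf s(v,\omega)=\beta_v^\circ\,u_\omega^\top A_vu_\omega-3-g(\|x_{t+1}\|)\le2 .$$
Because $S\mu+5\sqrt{2d/k}=o(q_*)$, Lemma E.2 and Step 4 give
$$\sum_{v,\omega}Y_{v,S}(\omega)^2\,\mathsf s(v,\omega)\ge8q_* .$$
The pairs with $\mathsf s(v,\omega)\ge2q_*$ thus carry squared weight at least $3q_*$. Each such pair has three properties.

- We have $\beta_v^\circ\ge3/5$, so $v$ is $3$-valid by (4).
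- We have $g(\|x_{t+1}\|)<4$, so $\|x_{t+1}\|<1$.
- We have $\langle u_\omega,a_v\rangle\in[q_*,1]$. Indeed, $a_v\perp e$ and $\|a_v\|\le1$ give $\langle u_\omega,e\rangle^2+\langle u_\omega,a_v\rangle^2\le1$. Since $\langle u_\omega,e\rangle\ge0$, it follows that $3+2q_*\le u_\omega^\top A_vu_\omega\le3+2\langle u_\omega,a_v\rangle^+$.

Note that $4t+3=4(t+1)-1$. By (2) and regularity, at least a quarter of the $2d^2$ children $(v,u_\omega,b,\iota)$ are $(-1)$-valid. Let $\mathcal G$ be the set of $(-1)$-valid nodes whose block $x_t$ has norm less than $1$. The definition of $\Phi^x$ gives
$$\sum_{v\in\mathcal G}\Phi^x(v)^2\ge3q_*/4.\tag{12}$$

**Step 6: The gradient on these children is large.** Let $v\in\mathcal G\cap V_t$. If $x_t(v)\ge0$, the penalty term in (8) vanishes, and (4) bounds the coefficient of $x_t(v)$ by $-C_0(1-4\delta)+C_0/2\le-1$. If $x_t(v)<0$, then (8) is negative. In both cases, (8) is at most $-x_t(v)^+$.

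By Lemma A.1, up to an error vector of norm $O(\kappa^{-3})$,
$$-\frac{\partial F_p}{\partial x_t(v)}\ge x_t(v)^++\kappa\big(\eta\Phi^x(v)-x_t(v)\big)^+\ge\eta\,\Phi^x(v)\qquad(v\in\mathcal G).$$
With (12), this gives $\kappa^{-2}\sqrt{q_*}=O(\kappa^{-3})$, that is, $\ell^{-1}=O(\ell^{-5})$. This is false for large $K$, so $\|x_T\|\ge1/4$. ∎

## F Proof of Theorem 3.2: Sample upper bound

In each of three cases we construct a learner with $\mathbb E\|\nabla F(\hat w)\|\le\varepsilon/2$. Markov's inequality then gives the required probability. Notation in this appendix is local.

**Case 1: $R\le G^2/\varepsilon^2$.** Here $\Lambda=\sqrt{\rho L}$. Set
$$B=\lceil16G^2/\varepsilon^2\rceil,\qquad q=\lceil\sqrt{RB}\rceil,\qquad\gamma=\frac1{4\rho_+},\qquad c_t=\frac{\min\{t+1,R\}}q .$$
Note that $R\le q\le B$. We run the recursive estimator of Nguyen et al. (2017) in epochs, starting from the origin.

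An epoch begins at $w_0$ with $g_0$ equal to the average of $B$ fresh gradients. For $0\le t<q$, set $w_{t+1}=w_t-\gamma g_t$ and $g_{t+1}=g_t+\bar{\mathsf d}_t$. Here $\bar{\mathsf d}_t$ averages $\nabla f(w_{t+1};z)-\nabla f(w_t;z)$ over $\lceil1/c_t\rceil$ fresh samples. The next epoch begins at $w_q$.

Let $m_t=\mathbb E\|g_t\|^2$ and $\bar m=q^{-1}\sum_{t<q}m_t$. Let $v_t$ be the second moment of one sampled difference, so that $\mathbb E\|\bar{\mathsf d}_t\|^2\le v_t$. We have
$$\langle\bar{\mathsf d}_t,w_{t+1}-w_t\rangle=\tfrac\gamma2\big(\|g_t\|^2-\|g_{t+1}\|^2+\|\bar{\mathsf d}_t\|^2\big).$$
Insert this into Lemma 2.3, take expectations, and use $\gamma|L-\rho|\le1/4$ to obtain
$$v_t\le\gamma(L-\rho)(m_t-m_{t+1})+2\rho L\gamma^2m_t .$$
With $c_{-1}=0$, we have $0\le c_s-c_{s-1}\le1/q$ and $c_s\le R/q\le1$. Summation by parts gives $|\sum_{s<t}c_s(m_s-m_{s+1})|\le\bar m+m_t$ for $t<q$. The estimation errors form a martingale, and $2\rho L\gamma^2R=1/8$. Hence
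$$\mathbb E\|g_t-\nabla F(w_t)\|^2\le\frac{G^2}B+\sum_{s<t}c_sv_s\le\frac{G^2}B+\frac{\bar m+m_t}4+\frac{\bar m}8 .$$
The average of this bound over $t<q$ is $G^2/B+5\bar m/8$. The upper curvature bound and $L\gamma\le1/4$ give
$$F(w_{t+1})\le F(w_t)-\tfrac\gamma2\Big(\|\nabla F(w_t)\|^2+\tfrac34\|g_t\|^2-\|g_t-\nabla F(w_t)\|^2\Big).$$
Run $E=\lceil128\rho_+\Delta/(q\varepsilon^2)\rceil$ epochs, and return a uniformly chosen iterate $w_t$ with $t<q$. Summing the last display yields
$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{2\Delta}{\gamma qE}+\frac{G^2}B\le\frac{\varepsilon^2}8 .$$
Each epoch uses $O(B+q\log(2R)+q^2/R)=O(B\log(2R))$ samples. Since $\rho_+/q\le\sqrt{\rho L/B}$, the total is
$$O\big((B+\Delta\sqrt{\rho LB}/\varepsilon^2)\log(2R)\big),$$
as required.

**Case 2: $\rho>LG^2/\varepsilon^2$.** Here $\Lambda=LG/\varepsilon$, and the argument of Ghadimi & Lan (2013) applies. A stochastic gradient step of size $\gamma=\varepsilon^2/(4LG^2)$ satisfies
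$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\gamma\,\mathbb E\|\nabla F(w_t)\|^2+L\gamma^2G^2/2 .$$
After $\lceil32L\Delta G^2/\varepsilon^4\rceil$ steps, a uniformly chosen iterate has $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2/4$.

**Case 3: $L>\rho G^2/\varepsilon^2$.** Here $\Lambda=\rho G/\varepsilon$. We combine two published results.

First, for $G$-Lipschitz, $\rho$-weakly convex losses, $n$ steps of the stochastic subgradient method return a point $\bar w$ with
$$\mathbb E\|\nabla F_{1/2\rho}(\bar w)\|^2=O\big(G\sqrt{\rho\Delta/n}\big)\tag{13}$$
(Davis & Drusvyatskiy, 2019). So $O(1+\rho\Delta G^2/\varepsilon^4)$ samples give $\mathbb E\|\nabla F_{1/2\rho}(\bar w)\|\le\varepsilon/8$.

Second, consider convex losses with gradient variance at most $G^2$ and a $\lambda$-strongly convex, $H$-smooth risk. An expected gradient norm of $\varepsilon$ is attainable with $O(G^2\varepsilon^{-2}\log^3(H/\lambda))$ samples (Foster et al., 2019).

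Apply the second result, on fresh data and with accuracy $\varepsilon/8$, to $f(w;z)+\rho\|w-\bar w\|^2$. Its risk $\tilde F$ is $\rho$-strongly convex and $(L+2\rho)$-smooth. If $w^*$ minimizes $\tilde F$, then $\rho\|\hat w-w^*\|\le\|\nabla\tilde F(\hat w)\|$ and $2\rho\|\bar w-w^*\|=\|\nabla F_{1/2\rho}(\bar w)\|$. Therefore
$$\|\nabla F(\hat w)\|\le\|\nabla\tilde F(\hat w)\|+2\rho\|\hat w-\bar w\|\le3\|\nabla\tilde F(\hat w)\|+\|\nabla F_{1/2\rho}(\bar w)\|,$$
and the right side has mean at most $\varepsilon/2$. ∎

## G Proof of Theorem 3.3: Sample complexity of weakly convex learning

The upper bound follows from (13) and Markov's inequality.

For the lower bound, apply Theorem 3.1 at accuracy $2\varepsilon$ with $L=\rho G^2/\varepsilon^2$. The effective curvature is $\rho G/(2\varepsilon)$, and (1) holds after enlarging $C$. The hard losses are $G$-Lipschitz and $\rho$-weakly convex, and their risks are $\rho$-smooth.

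If $w^*$ attains the minimum defining $F_{1/2\rho}(w)$, then $\nabla F_{1/2\rho}(w)=\nabla F(w^*)=2\rho(w-w^*)$. Hence
$$\|\nabla F(w)\|\le\|\nabla F(w^*)\|+\rho\|w-w^*\|=\tfrac32\|\nabla F_{1/2\rho}(w)\|.$$
A learner that achieves $\|\nabla F_{1/2\rho}(\hat w)\|\le\varepsilon$ therefore achieves $\|\nabla F(\hat w)\|\le2\varepsilon$, and Theorem 3.1 gives the claim. ∎
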